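\documentclass[11pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newenvironment{boxeddefinition}
 {\begin{tcolorbox}[enhanced,breakable,colback=black!3,colframe=black!35,boxrule=0.35pt]\begin{definition}}
 {\end{definition}\end{tcolorbox}}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\sP}{\mathscr P}
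\newcommand{\tL}{\texttt{L}}
\newcommand{\tE}{\texttt{E}}
\newcommand{\step}[2]{\smallskip\noindent\textit{\textbf{Step #1} (#2).}}

\begin{document}

\title[One Agent Can Replace a Population]
{One Agent with Relocations Can Replace a Population:\\
McKean--Vlasov Control and Games over All Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can the population in a McKean--Vlasov control problem be replaced by the past of one agent? For self-interacting diffusions this is known within classes of stationary feedbacks that preserve dissipativity, and it fails for general strategies. We prove that it holds for \emph{all} adapted strategies once the agent is frequently relocated to a point drawn from her own occupation measure. We assume globally Lipschitz data, a compact control set and an initial law with a moment of order greater than four. On a slow clock, the agent can imitate every control of the population. Conversely, whatever she does, her realized occupation measures and cost are close to the laws and cost of some controlled population. Both errors obey algebraic bounds. The diffusion may be degenerate and controlled, and neither convexity nor dissipativity is needed. Finite-horizon values, near-optimal controls and approximate equilibria therefore transfer in both directions. If the dynamics are also coercive and dissipative under constant controls, and the relocation rate tends slowly to infinity, the two ergodic values over all strategies are equal.
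\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Propagation of chaos \cite{Sz} explains a McKean--Vlasov equation as the limit of many agents observed at one time. This explanation survives optimization: the optimal control of $N$ particles converges to Mean-Field Control (MFC) \cite{La,CDJS}. The ergodic theorem suggests a second explanation, with one agent observed at many times. We ask whether the second explanation survives optimization too.

Its natural model is the self-interacting diffusion \cite{BLR}, whose coefficients depend on its own occupation measure. K. Du, Y. Jiang and J. Li \cite{DJL} proved that, under dissipativity, this measure converges to the invariant law of the McKean--Vlasov equation; see \cite{CD,CP,DRSW,ABCK} for later developments and \cite{BLRW} for learning in potential monotone games. H. Kouhkouh \cite{Kou} brought the question to control and fixed-point games. He showed that the population and the single agent have the same ergodic costs, values and equilibria when both are restricted to stationary feedbacks that keep the closed-loop system dissipative. He also compared their normalized costs over long horizons.

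These results leave out general strategies, and they see only the stationary regime of the population. Yet a finite-horizon MFC problem is about transients, and even ergodic MFC problems may have no stationary optimum \cite{Ma,CM}. The restriction on strategies cannot simply be dropped. An agent can keep her present away from her past, whereas a member of a population is always distributed like the population. Example \ref{ex:failure} turns this into a gap between the ergodic values of a dissipative linear system.

We show that one change to the agent removes both limitations. At the times of a Poisson process of rate $1/h$, she is relocated to a point drawn from her own occupation measure $\cE_t$. Her present is then tied to her past, and $\cE_t$ moves like a population observed at time
\[
  \tau_t=h\log(1+t).
\]
For globally Lipschitz data, a compact control set and an initial law with a moment of order $p>4$, we prove two comparisons on any bounded interval of this clock, for small $h$.
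\begin{enumerate}[label=(\roman*)]
\item Every control of the population can be imitated by the agent. The error in the flow of measures and in the cost is $O(h^{\kappa/2})$, where $\kappa$ is the usual sampling exponent, equal to $2/d$ for $d\geq5$ (Theorem \ref{thm:lift}).
\item For every adapted strategy, almost every realization of the agent's occupation measures and cost is matched by some control of the population, with an error of mean $O(h^{1/(7d+20)})$ (Theorem \ref{thm:shadow}).
\end{enumerate}
Consequently each such MFC problem is a limit of one-agent problems, at an algebraic rate, and approximate equilibria of the corresponding games transfer in both directions (Theorems \ref{thm:finite} and \ref{thm:game}). No convexity, monotonicity, ellipticity or dissipativity is assumed, and the control may enter the diffusion.

We then let $h$ decrease slowly to zero along the trajectory. For coercive dynamics that are dissipative under constant controls, the agent's long-run average value over all strategies equals the ergodic MFC value over all controls (Theorem \ref{thm:ergodic}). This is the counterpart of the value identity of \cite{Kou} with no restriction on strategies. If averages are taken on the clock $\tau$, dissipativity can be replaced by uniform convergence of the normalized MFC values to a constant. Our regularity assumptions are somewhat stronger than those of \cite{Kou}, which allows one-sided Lipschitz drifts and fewer moments.

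The relocation mechanism is not ours. It was proposed by Boyer and Solis-Salas \cite{BSS} as a model of animal movement, and resampling from one's own past also appears in \cite{AFP,DM}. For uncontrolled Markov motions without interaction, Mailler and Uribe Bravo \cite{MU} analyzed the slow clock through the genealogical tree of the runs. Our proof of (i) combines their tree with Sznitman's coupling and the estimates of Fournier and Guillin \cite{FG}. The proof of (ii) must deal with strategies that correlate all branches of the tree, so it works on one realization at a time. It draws on Gy\"ongy's mimicking \cite{Gy}, on the mollification used for superposition principles \cite{Tr}, and on Krylov's shaking of coefficients \cite{Kr}. Among related works, \cite{DJX} approximates uncontrolled McKean--Vlasov flows by particles generated one after another, and \cite{STZ} develops dynamic programming for diffusions controlled through their occupation measure.

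\textbf{Section \ref{sec:model}} introduces the two models and the identity that links them. \textbf{Section \ref{sec:lift}} and \textbf{Section \ref{sec:shadow}} prove (i) and (ii). \textbf{Section \ref{sec:finite}} treats finite horizons and \textbf{Section \ref{sec:ergodic}} treats ergodic problems. Auxiliary lemmas are proved in \textbf{Appendix \ref{app}}.

\section{McKean--Vlasov Dynamics and Self-Interaction with Relocation}\label{sec:model}

We write $\sP_r$ for the probability measures on $\R^d$ with a finite moment of order $r$, $\cW_2$ for the quadratic Wasserstein distance, and $\mu(\varphi)=\int\varphi\,\dd\mu$. The control set $\mathds A$ is a compact metric space.

\smallskip
\noindent\textbf{Assumption (A).} The coefficients $(b,\sigma):\R^d\times\sP_2\times\mathds A\to\R^d\times\R^{d\times d}$ are continuous, $|b(0,\delta_0,a)|+\|\sigma(0,\delta_0,a)\|\leq L$, and
\[
 |b(x,\mu,a)-b(y,\nu,a)|+\|\sigma(x,\mu,a)-\sigma(y,\nu,a)\|\leq L\big(|x-y|+\cW_2(\mu,\nu)\big).
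\]
The initial law $\mathfrak m$ belongs to $\sP_p$ for some $p>4$.

\smallskip
\noindent\textbf{Assumption (B).} The running cost $f:[0,\infty)\times\R^d\times\sP_2\times\mathds A\to\R$ is continuous, $|f(s,0,\delta_0,a)|\leq L$, and
\[
 |f(s,x,\mu,a)-f(s',y,\nu,a)|\leq L\big(|s-s'|^{1/2}+|x-y|+\cW_2(\mu,\nu)\big).
\]
The terminal cost $G:\sP_2\to\R$ is $L$-Lipschitz.

\smallskip
Both assumptions are in force throughout. We set
\[
 \cA\varphi(x,\mu,a)=b(x,\mu,a)\cdot\nabla\varphi(x)+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x,\mu,a)\nabla^2\varphi(x)\big).
\]

\subsection{The population}

\begin{boxeddefinition}[Mean-Field Control]
Let $X_0\sim\nu$, a uniform variable $\zeta$ on $[0,1]$ and a Brownian motion $B$ be independent. A \emph{population control} is an $\mathds A$-valued predictable functional $\alpha_s=\alpha(s,X_0,\zeta,B)$. Its state solves
\begin{equation}\label{eq:mkv}
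 \dd X_s=b(X_s,m_s,\alpha_s)\,\dd s+\sigma(X_s,m_s,\alpha_s)\,\dd B_s,\qquad m_s=\mathrm{Law}(X_s).
\end{equation}
We call $(m_s)$ its \emph{flow} and $c(s)=\E f(s,X_s,m_s,\alpha_s)$ its \emph{cost rate}, and we set
\[
 J_T^{\tL}(\nu,\alpha)=\int_0^Tc(s)\,\dd s+G(m_T),\qquad v_T^{\tL}(\nu)=\inf_\alpha J_T^{\tL}(\nu,\alpha).
\]
\end{boxeddefinition}

The variable $\zeta$ allows private randomization. It can be split into countably many independent uniform variables.

\subsection{The agent}

A \emph{schedule} is a pair of nonincreasing $C^1$ functions $\gamma,h:[0,\infty)\to(0,1]$ whose \emph{clock}
\[
 \tau_t=\int_0^t\gamma_rh_r\,\dd r
\]
tends to infinity. Put $w_t=\exp\int_0^t\gamma_r\,\dd r$. The \emph{memory} of a path $Y$ is
\begin{equation}\label{eq:memory}
 \cE_t=\frac1{w_t}\Big(\mathfrak m+\int_0^t\delta_{Y_r}\,\dd w_r\Big),\qquad\text{so that}\qquad\frac{\dd}{\dd t}\cE_t=\gamma_t(\delta_{Y_t}-\cE_t).
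\end{equation}
The main case is the \emph{uniform memory} $\gamma_t=1/(1+t)$. Then $\cE_t=(1+t)^{-1}(\mathfrak m+\int_0^t\delta_{Y_r}\dd r)$ is the usual occupation measure, with one unit of weight given to the initial law.

\begin{boxeddefinition}[Self-interacting agent with relocation]
Let $Y_0\sim\mathfrak m$, a Brownian motion $W$ and a Poisson process of intensity $1/h_t$ be independent. Between Poisson times, that is, during a \emph{run},
\[
 \dd Y_t=b(Y_t,\cE_t,a_t)\,\dd t+\sigma(Y_t,\cE_t,a_t)\,\dd W_t.
\]
At a Poisson time $t$, a time $r\in[0,t)$ is drawn independently with law $w_t^{-1}(\delta_0+\dd w_r)$. The agent moves to $Y_r$ if $r>0$, and to a fresh sample of $\mathfrak m$ if $r=0$. Her new position thus has conditional law $\cE_t$.

A \emph{strategy} is any $\mathds A$-valued process $a$ that is progressively measurable for the filtration generated by these data and by an independent sequence of private uniform variables, known at time $0$.
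\end{boxeddefinition}

On each run the equation is Lipschitz in the path, so it has a unique solution. Given the relocation data, each run in $[0,t]$ multiplies the $L^p$ bound on the running supremum by at most a constant. The number of runs has all exponential moments, and hence $\E\sup_{r\leq t}|Y_r|^p<\infty$.

\subsection{The basic identity}

Here is the heuristic. If the memory is frozen at $\mu$, the agent equilibrates to the resolvent $(I-h\cA^*)^{-1}\mu\approx\mu+h\cA^*\mu$. By \eqref{eq:memory}, the memory then has velocity close to $\gamma h\,\cA^*\mu$. This is the Fokker--Planck equation of \eqref{eq:mkv} on the clock $\tau$.

For the exact statement, take $\varphi\in C^2$. It\^o's formula gives
\begin{equation}\label{eq:ito}
 \dd\varphi(Y_t)=\Big[\cA\varphi(Y_t,\cE_t,a_t)+\frac{\cE_t(\varphi)-\varphi(Y_t)}{h_t}\Big]\dd t+\dd N_t^\varphi,
\end{equation}
where $N^\varphi$ is a local martingale. For compactly supported $\varphi$,
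\begin{equation}\label{eq:bracket}
 \dd\langle N^\varphi\rangle_t=\Big[|\sigma^\top\nabla\varphi(Y_t)|^2+h_t^{-1}\cE_t\big((\varphi-\varphi(Y_t))^2\big)\Big]\dd t.
\end{equation}
Multiply \eqref{eq:ito} by $\gamma_th_t$ and add \eqref{eq:memory}. The relocation term cancels, and
\begin{equation}\label{eq:key}
 \dd\big[\cE_t(\varphi)+\gamma_th_t\varphi(Y_t)\big]
 =\cA\varphi(Y_t,\cE_t,a_t)\,\dd\tau_t+\varphi(Y_t)\,\dd(\gamma_th_t)+\gamma_th_t\,\dd N_t^\varphi.
\end{equation}

We shall work on windows of the clock. Fix $t_0\geq0$ and $T\geq1$, define $t(s)$ by $\tau_{t(s)}=\tau_{t_0}+s$, and write
\[
 y_s=Y_{t(s)},\qquad\mu_s=\cE_{t(s)},\qquad\hat a_s=a_{t(s)},\qquad f_s=f(s,y_s,\mu_s,\hat a_s).
\]
When $s$ and $t$ appear together, $t=t(s)$. The window is described by
\[
 h_*=h_{t_0},\qquad\eta=h_*+\int_{t_0}^{t(T+1)}\gamma_t^2h_t\,\dd t,\qquad H=1+|Y_{t_0}|^p+\cE_{t_0}(|\cdot|^p).
\]
Our small parameter is $\eta$. It satisfies $\eta\leq h_{t_0}+(T+1)\gamma_{t_0}$. For the uniform memory and constant $h$ we have $\eta\leq2h$. For the exponential memory $\gamma\equiv h$ we have $\eta=(T+2)h$, and clock time $T$ is reached after real time $T/h^2$.

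The exponents in our estimates are
\[
 \beta=\frac1{7d+20},\qquad
 \kappa=\begin{cases}1/2,&d\leq3,\\ \text{any fixed number in }(1/4,1/2),&d=4,\\ 2/d,&d\geq5.\end{cases}
\]
Note that $\beta\leq\kappa/2$. Unless stated otherwise, the constants $C$ and $\eta_*\in(0,1]$ depend only on $T,d,p,L,\kappa$. In particular they do not depend on the schedule, on $t_0$ or on the strategy.

Taking expectations in \eqref{eq:memory} and \eqref{eq:ito} leads to systems of the following form. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:gronwall}
Let $\Lambda,g\geq0$ be constants with $\Lambda h_*\leq1/2$. Let $u,U\geq0$ be absolutely continuous on $[t_0,t(S)]$ and satisfy
\[
 U'=\gamma(u-U),\qquad u'\leq\Lambda(u+U+g)+(U-u)/h.
\]
Then, on this interval and with $C$ depending only on $\Lambda$ and $S$,
\[
 U(t)\leq C\big(U(t_0)+h_*u(t_0)+g\big),\qquad
 u(t)\leq C\big(U(t_0)+h_*u(t_0)+g\big)+u(t_0)e^{-s/(2h_*)}.
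\]
\end{lemma}

\begin{lemma}\label{lem:moments}
If $\eta\leq\eta_*$, every strategy satisfies
\[
 \sup_{s\leq T+1}\E\big[|y_s|^p+\mu_s(|\cdot|^p)\big]+\E\sup_{s\leq T+1}\mu_s(|\cdot|^4)\leq C\,\E[H].
\]
\end{lemma}

\section{From Population Controls to Individual Strategies}\label{sec:lift}

In this section we condition on the past at time $t_0$, meaning the noise up to $t_0$ and the private variables already used. We always leave infinitely many of these unused. The conditional expectation is denoted by $\E_0$, and $\nu=\cE_{t_0}$.

We sort the times $t\geq t_0$ into \emph{families}. The run in progress at $t_0$ founds a family, and so does each later run whose relocation draws $r\leq t_0$. A run that draws $r>t_0$ joins the family of $r$. The \emph{ancestral line} of $t$ is the part of its run lying in $[t_0,t]$, preceded by the ancestral line of $r$ if that run drew $r>t_0$. It is a finite union of disjoint intervals. Let $D_t$ be its length, and let $B^t$ be the path on $[0,D_t]$ obtained by concatenating the increments of $W$ along it.

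Family $i$ receives an unused private variable $\zeta_i$ and a root $\xi_i$. The root is the landing point of its founding run. For the first family it is instead an independent sample of $\nu$.

\begin{boxeddefinition}[Lift]
The \emph{lift} of a population control $\alpha$ from time $t_0$ is the strategy
\[
 a_t=\alpha(D_t,\xi_i,\zeta_i,B^t),\qquad\text{where $i$ is the family of $t\geq t_0$.}
\]
\end{boxeddefinition}

\begin{theorem}\label{thm:lift}
Let Assumptions \textnormal{(A)} and \textnormal{(B)} hold and let $\eta\leq\eta_*$. Let $\alpha$ be a population control started from $\nu=\cE_{t_0}$, with flow $m$ and cost rate $c$. Then its lift satisfies
\[
 \sup_{s\leq T}\E_0\,\cW_2(\mu_s,m_s)^2\leq CH\eta^{\kappa},\qquad
 \Big|\E_0\int_0^Tf_s\,\dd s-\int_0^Tc(s)\,\dd s\Big|\leq CH\eta^{\kappa/2}.
\]
\end{theorem}

The proof uses the following form of the Fournier--Guillin estimate; see Appendix \ref{app}.

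\begin{lemma}\label{lem:sampling}
Let $\lambda$ be a random probability measure on $\R^d$ with mean $\bar\lambda$. Suppose that $\operatorname{Var}\lambda(O)\leq q\tilde\lambda(O)$ for all Borel sets $O$, where $q\in(0,1]$ and $\tilde\lambda$ is a probability measure. If the $p$-th moments of $\bar\lambda$ and $\tilde\lambda$ are at most $R$, then $\E\,\cW_2(\lambda,\bar\lambda)^2\leq CR^{2/p}q^\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Stop the state $X$ of the population at time $T+1$, and define $m_s$ and $c(s)$ for all $s\geq0$ from the stopped process. Standard estimates give, for all $s,s'\geq0$,
\begin{equation}\label{eq:popreg}
 m_s(|\cdot|^p)+|c(s)|\leq CH,\qquad\cW_2(m_s,m_{s'})^2\leq CH|s-s'|.
\end{equation}
Below, $t=t(s)$ with $s\leq T$.

\step{1}{Coupling along ancestral lines}
Define $\bar X$ as follows. A founding run starts from its root, and a run that draws $r>t_0$ starts from $\bar X_r$. During runs,
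\[
 \dd\bar X_t=\mathbf 1_{\{D_t\leq T+1\}}\big[b(\bar X_t,m_{D_t},a_t)\,\dd t+\sigma(\bar X_t,m_{D_t},a_t)\,\dd W_t\big].
\]
Let $\widehat\cE_t$ be the memory of the triple $(Y,\bar X,D)$. It follows the differential equation in \eqref{eq:memory}, and $\widehat\cE_{t_0}$ is the law of $(\xi,\xi,0)$ with $\xi\sim\nu$. At a relocation the triple jumps to a sample of $\widehat\cE_t$. Hence \eqref{eq:ito} and \eqref{eq:key} hold for the triple, with its own generator in place of $\cA$. The first marginal of $\widehat\cE_t$ is $\cE_t$, and we call the second one $\bar\cE_t$.

Let $\mathcal G$ be generated by the relocation times after $t_0$ and the corresponding values of $r\vee t_0$. It determines the families and the ancestral lines. Given $\mathcal G$, the roots are independent with law $\nu$, and each $B^t$ is a Brownian motion independent of the roots and the $\zeta_i$. By pathwise uniqueness, $(\bar X_t,a_t)$ then has the law of $(X_\theta,\alpha_\theta)$ at $\theta=D_t$. Different families use disjoint increments of $W$. The restrictions of $\bar X$ to different families are therefore independent given $\mathcal G$.

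\step{2}{Ancestral lines have length close to $s$}
Let $u_k=\E_0D_t^k$ and $U_k=\E_0\widehat\cE_t(D^k)$ for $k=1,2$. They vanish at $t_0$, and
\[
 (u_1-U_1)'=1-(h^{-1}+\gamma)(u_1-U_1),\qquad(u_2-U_2)'=2u_1-(h^{-1}+\gamma)(u_2-U_2).
\]
Thus $0\leq u_1-U_1\leq h_*$. Identity \eqref{eq:key} gives $U_1+\gamma hu_1=s+\int_{t_0}^tu_1\,\dd(\gamma h)$. Since $\gamma h$ is nonincreasing and at most $h_*$,
\[
 s-h_*(s+h_*)\leq U_1\leq s,\qquad U_1\leq u_1\leq s+h_*.
\]
In the same way $U_2\leq2\int_{t_0}^tu_1\,\dd\tau\leq s^2+2h_*s$ and $u_2-U_2\leq2h_*(s+h_*)$. Expanding the squares yields
\begin{equation}\label{eq:depth}
 \E_0(D_t-s)^2+\E_0\widehat\cE_t\big((D-s)^2\big)\leq Ch_*.
\end{equation}

\step{3}{Families are small}
Let $\pi_i(t)$ be the mass of family $i$ under the measure $w_t^{-1}\dd w_r$ on $[t_0,t]$. Let $\pi_*$ be the mass of the current family and $q=\sum_i\pi_i^2$. During runs, $q'=2\gamma(\pi_*-q)$ and $\pi_*'=\gamma(1-\pi_*)$. At a relocation, $\pi_*$ becomes $\pi_i$ with probability $\pi_i$ and becomes $0$ otherwise, so its new value has mean $q$. It follows that
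\[
 \frac{\dd}{\dd t}\E_0[q+2\gamma h\pi_*]=2\gamma^2h\,\E_0[1-\pi_*]+2(\gamma h)'\,\E_0\pi_*\leq2\gamma^2h,
\]
and hence $\E_0q\leq2\eta$.

Given $\mathcal G$, the measure $\bar\cE_t$ is the sum of $(w_{t_0}/w_t)\nu$ and of independent measures $\bar\cE_t^i$ of masses $\pi_i$. Its conditional mean is the mixture $\bar m_t=\int m_D\,\dd\widehat\cE_t$. For a Borel set $O$,
\[
 \operatorname{Var}\big(\bar\cE_t(O)\mid\mathcal G\big)\leq\sum_i\pi_i\,\E_0\big[\bar\cE_t^i(O)\mid\mathcal G\big]=q\,\tilde m(O),
\]
where the probability measure $\tilde m$ is another mixture of the laws $m_\theta$. Lemma \ref{lem:sampling}, \eqref{eq:popreg} and Jensen's inequality give
\begin{equation}\label{eq:noise}
 \E_0\,\cW_2(\bar\cE_t,\bar m_t)^2\leq CH\eta^\kappa.
\end{equation}

\step{4}{Comparison of the flows}
Set $u=\E_0|Y_t-\bar X_t|^2$ and $U=\E_0\widehat\cE_t(|y-\bar x|^2)$. Then $\E_0\cW_2(\cE_t,\bar\cE_t)^2\leq U$. By convexity of $\cW_2^2$, \eqref{eq:popreg} and \eqref{eq:depth},
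\[
 \E_0\cW_2(\bar m_t,m_s)^2+\E_0\cW_2(m_{D_t},m_s)^2\leq CH\sqrt{h_*}\leq CH\eta^\kappa.
\]
Together with \eqref{eq:noise}, this gives
\begin{equation}\label{eq:flowU}
 \E_0\cW_2(\cE_t,m_s)^2+\E_0\cW_2(\cE_t,m_{D_t})^2\leq C(U+H\eta^\kappa).
\end{equation}
Apply \eqref{eq:ito} to $|y-\bar x|^2$, and use Assumption (A) and \eqref{eq:flowU}. The stopping of $\bar X$ adds a term at most $CHh_*$, because the event $\{D_t>T+1\}$ belongs to $\mathcal G$ and has probability at most $Ch_*$. We obtain
\[
 u'\leq C(u+U+H\eta^\kappa)+(U-u)/h,\qquad U'=\gamma(u-U).
\]
Here $U(t_0)=0$ and $u(t_0)\leq CH$. Lemma \ref{lem:gronwall} gives $U\leq CH\eta^\kappa$ and $u\leq CH(\eta^\kappa+e^{-s/(2h_*)})$. The first assertion now follows from \eqref{eq:flowU}.

\step{5}{Comparison of the costs}
Given $\mathcal G$, the mean of $f(D_t,\bar X_t,m_{D_t},a_t)$ is $c(D_t)$. By Assumption (B), \eqref{eq:depth} and Step 4,
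\begin{equation}\label{eq:pointwise}
 |\E_0f_s-\E_0c(D_t)|\leq CH\big(\eta^{\kappa/2}+e^{-s/(4h_*)}\big).
\end{equation}
The function $c$ need not be continuous, so we apply \eqref{eq:key} to its primitive $\Psi(D)=\int_0^Dc$. This is allowed because $\Psi$ is Lipschitz and $D$ increases at unit speed during runs. With \eqref{eq:depth}, we find
\[
 \int_0^T\E_0c(D_{t(s)})\,\dd s=\E_0\widehat\cE_{t(T)}(\Psi)+O(Hh_*)=\Psi(T)+O\big(H\sqrt{h_*}\big).
\]
Integrating \eqref{eq:pointwise} over $[0,T]$ completes the proof.
\end{proof}

\section{From Individual Strategies to Population Controls}\label{sec:shadow}

A general strategy may use the whole history. The families are then dependent, and the memory may stay random as $\eta\to0$. We show that each realization is nevertheless close to a controlled population.

\begin{theorem}\label{thm:shadow}
Let Assumptions \textnormal{(A)} and \textnormal{(B)} hold and let $\eta\leq\eta_*$. For every strategy there is a random variable $\Xi\geq0$ with
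\[
 \E\,\Xi\leq C\eta^{\beta}\,\E[H]
\]
and the following property. For almost every realization $\omega$ there is a population control $\alpha^\omega$, started from $\cE_{t_0}(\omega)$, whose flow $m^\omega$ and cost rate $c^\omega$ satisfy
\[
 \sup_{s\leq T}\cW_2\big(m_s^\omega,\mu_s(\omega)\big)+\Big|\int_0^Tc^\omega(s)\,\dd s-\int_0^Tf_s(\omega)\,\dd s\Big|\leq\Xi(\omega).
\]
\end{theorem}

To build $\alpha^\omega$, a member of the population looks in the agent's record for a nearby clock time at which the agent was close to his own position. He then copies what she did at that time.

\begin{proof}
Set $\epsilon=\eta^\beta$ and $\ell=\epsilon^6$, so that $h_*\leq\eta\leq\epsilon^4\ell^2$. Let
\[
 M=1+\sup_{s\leq T+1}\mu_s(|\cdot|^4)^{1/4}.
\]
By Lemma \ref{lem:moments}, $\E M^4\leq C\,\E[H]$. Write $b_s=b(y_s,\mu_s,\hat a_s)$ and $\sigma_s=\sigma(y_s,\mu_s,\hat a_s)$. Both are bounded by $C(M+|y_s|)$. We use $\|\cdot\|_1$ for the $L^1$ norm of a function and for the total variation norm of a measure.

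On the clock, \eqref{eq:memory} reads $\delta_{y_s}-\mu_s=h_{t(s)}\partial_s\mu_s$. We integrate by parts and use that $h$ is nonincreasing. For $0\leq r\leq r'\leq T+1$ and $\varphi\geq0$, this gives
\begin{equation}\label{eq:present}
 \Big\|\int_r^{r'}(\delta_{y_s}-\mu_s)\,\dd s\Big\|_1\leq2h_*,\qquad
 \int_r^{r'}\varphi(y_s)\,\dd s\leq(r'-r+h_*)\sup_{s\leq T+1}\mu_s(\varphi).
\end{equation}

\step{1}{A mollified Fokker--Planck equation}
Fix a smooth probability density $\rho$ supported in the unit ball. Let $\rho_\epsilon=\epsilon^{-d}\rho(\cdot/\epsilon)$ and $\varphi_x=\rho_\epsilon(x-\cdot)$, and write $\lambda^\epsilon=\lambda*\rho_\epsilon$ for a measure $\lambda$. Define
\[
 g_s(x)=\cA\varphi_x(y_s,\mu_s,\hat a_s),\qquad R_s=\mu_s^\epsilon-\mu_0^\epsilon-\int_0^sg_r\,\dd r,\qquad Q=\sup_{s\leq T+1}\|R_s\|_1.
\]
The function $g_s$ is supported within distance $\epsilon$ of $y_s$, and
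\begin{equation}\label{eq:g}
 \|g_s\|_1\leq C\epsilon^{-2}(M+|y_s|)^2.
\end{equation}
We claim that $\E Q\leq C\epsilon^{10}\,\E[H]$.

On the set $\{|x|>2\epsilon^{-6}\}$, only points $y$ with $|y|>\epsilon^{-6}$ contribute to $R_s$. By \eqref{eq:g} and \eqref{eq:present}, the integral of $|R_s|$ over this set is at most
\[
 2\epsilon^{24}M^4+C\epsilon^{-2}\int_0^{T+1}(M+|y_r|)^2\,\epsilon^{12}|y_r|^2\,\dd r\leq C\epsilon^{10}M^4.
\]
On the remaining ball we use \eqref{eq:key}. It shows that $R_s(x)$ is the sum of the martingale $I_s(x)=\int_{t_0}^{t(s)}\gamma h\,\dd N^{\varphi_x}$ and of a function with $L^1$ norm at most $2h_*$. By Doob's inequality, \eqref{eq:bracket} and Lemma \ref{lem:moments},
\[
 \int_{\R^d}\E\sup_{s\leq T+1}|I_s(x)|^2\,\dd x
 \leq C\,\E[H]\int_{t_0}^{t(T+1)}\gamma^2h^2\big(\epsilon^{-d-2}+h^{-1}\epsilon^{-d}\big)\dd t\leq C\epsilon^{-d}\eta\,\E[H],
\]
since $h_*\leq\epsilon^2$. By Cauchy--Schwarz, the martingale contributes at most
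\[
 C\epsilon^{-3d}\epsilon^{-d/2}\eta^{1/2}\,\E[H]=C\epsilon^{10}\,\E[H]
\]
on the ball. This proves the claim. Hence
\[
 \Theta=M^2+\epsilon^{-10}Q\qquad\text{satisfies}\qquad\Theta\geq1,\quad\E\,\Theta\leq C\,\E[H].
\]
We shall take $\Xi=C\epsilon\Theta$. From now on $\omega$ is fixed. Thus $y,\mu,\hat a$ are deterministic, and $y_s,b_s,\sigma_s$ are bounded on $[0,T+1]$.

\step{2}{Averaging over short intervals}
Fix a smooth probability density $k$ supported in $(0,1)$ and let $k_\ell=\ell^{-1}k(\cdot/\ell)$. For $s\in[0,T]$, set
\[
 \nu_s=\int k_\ell(r-s)\delta_{y_r}\,\dd r,\qquad
 \bar\mu_s=\int k_\ell(r-s)\mu_r\,\dd r,\qquad
 \bar g_s=\int k_\ell(r-s)g_r\,\dd r.
\]
From \eqref{eq:present} and an integration by parts in $r$,
\[
 \nu_s(|\cdot|^4)\leq CM^4,\qquad\|\nu_s-\bar\mu_s\|_1\leq Ch_*/\ell,\qquad\|\partial_s(\nu_s-\bar\mu_s)\|_1\leq Ch_*/\ell^2.
\]
The definition of $R$ gives $\partial_s\bar\mu_s^\epsilon=\bar g_s-\int k_\ell'(r-s)R_r\,\dd r$. Therefore
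\begin{equation}\label{eq:almostFP}
 \|\partial_s\nu_s^\epsilon-\bar g_s\|_1\leq C\big(Q/\ell+h_*/\ell^2\big)\leq C\epsilon^4\Theta.
\end{equation}
Next let $r\in[s,s+\ell]$. By \eqref{eq:g} and \eqref{eq:present},
\[
 \|\mu_r^\epsilon-\nu_s^\epsilon\|_1\leq2Q+C\epsilon^{-2}\ell M^2+Ch_*/\ell\leq C\epsilon^4\Theta.
\]
A maximal coupling and Cauchy--Schwarz show that $\cW_2(\lambda,\lambda')\leq CM\|\lambda-\lambda'\|_1^{1/4}$ whenever $\lambda,\lambda'$ have fourth moments at most $CM^4$. Mollification moves a measure by at most $\epsilon$, so
\begin{equation}\label{eq:osc}
 \cW_2(\mu_r,\nu_s)\leq C\epsilon\Theta,\qquad s\in[0,T],\quad r\in[s,s+\ell].
\end{equation}

\step{3}{Construction of the control}
Let $\delta=T/n\leq\ell$ and $s_j=j\delta$. The integer $n$ will be large, depending on $\omega$. We work on the probability space of the population, with probability $\mathbf P$, expectation $\mathbf E$ and $L^2$ norm $\|\cdot\|_2$. It carries $X_0\sim\mu_0$, $\zeta$ and $B$. Each random choice below uses a new uniform variable extracted from $\zeta$.

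We construct variables $Z_j$ with density exactly $\nu_{s_j}^\epsilon$. By \eqref{eq:osc}, we can draw $Z_0$ with $\|X_0-Z_0\|_2\leq C\epsilon\Theta$. Given $Z_j$, draw a time $r_j$ so that $(r_j,Z_j)$ has the joint density
\[
 k_\ell(r-s_j)\,\rho_\epsilon(x-y_r).
\]
Then $r_j\in[s_j,s_j+\ell]$, $|Z_j-y_{r_j}|\leq\epsilon$, and $y_{r_j}$ has law $\nu_{s_j}$. Define
\[
 \alpha_s^\omega=\hat a_{r_j}\quad\text{for }s\in(s_j,s_{j+1}],\qquad
 Z_{j+1}'=Z_j+\delta b_{r_j}+\sigma_{r_j}(B_{s_{j+1}}-B_{s_j}).
\]
The Brownian increment is independent of $(r_j,Z_j)$. By Taylor's formula, the density of $Z_{j+1}'$ is
\[
 \int k_\ell(r-s_j)\,\mathbf E\rho_\epsilon(\cdot-y_r-\delta b_r-\sigma_rB_\delta)\,\dd r=\nu_{s_j}^\epsilon+\delta\bar g_{s_j}+O(\delta^{3/2})\quad\text{in }L^1.
\]
Also $\nu_{s_{j+1}}^\epsilon=\nu_{s_j}^\epsilon+\delta\,\partial_s\nu_{s_j}^\epsilon+O(\delta^2)$ in $L^1$. The implied constants depend on $\omega$ and $\epsilon$, but not on $j$ or $n$. For large $n$, \eqref{eq:almostFP} shows that the two densities differ by at most $C\delta\epsilon^4\Theta$ in $L^1$. We draw $Z_{j+1}\sim\nu_{s_{j+1}}^\epsilon$ from a maximal coupling with $Z_{j+1}'$. This completes the recursion, and
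\begin{equation}\label{eq:repair}
 \mathbf P\big(Z_j\neq Z_j'\text{ for some }1\leq j\leq n\big)\leq C\epsilon^4\Theta.
\end{equation}
The time $r_j$ depends only on $X_0$, $\zeta$ and the path of $B$ up to $s_j$. So $\alpha^\omega$, extended by a constant outside $(0,T]$, is a population control.

\step{4}{Comparison}
Let $\tilde Z_0=Z_0$ and $\dd\tilde Z_s=b_{r_j}\dd s+\sigma_{r_j}\dd B_s$ on $(s_j,s_{j+1}]$. Since $y_{r_j}\sim\nu_{s_j}$, the fourth moments of $b_{r_j}$, $\sigma_{r_j}$, $Z_j$ and $\tilde Z_s$ are at most $CM^4$. Outside the event in \eqref{eq:repair} we have $\tilde Z_{s_j}=Z_j$ for all $j$. Hence $\|\tilde Z_{s_j}-Z_j\|_2\leq CM(\epsilon^4\Theta)^{1/4}\leq C\epsilon\Theta$. For large $n$ and $s\in[s_j,s_{j+1}]$, we deduce with \eqref{eq:osc} that
\begin{equation}\label{eq:close}
 \|\tilde Z_s-y_{r_j}\|_2+\cW_2\big(\mathrm{Law}(\tilde Z_s),\mu_s\big)+\cW_2(\mu_{r_j},\mu_s)\leq C\epsilon\Theta.
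\end{equation}
By Assumption (A), $\tilde Z$ therefore solves \eqref{eq:mkv} with the control $\alpha^\omega$, up to errors in the coefficients of $L^2$ norm at most $C\epsilon\Theta$. Let $X$ be the exact solution. Gr\"onwall's inequality gives
\[
 \sup_{s\leq T}\|X_s-\tilde Z_s\|_2\leq C\epsilon\Theta,\qquad\text{and so}\qquad\sup_{s\leq T}\cW_2(m_s^\omega,\mu_s)\leq C\epsilon\Theta.
\]

For the cost, Assumption (B), \eqref{eq:close} and $|r_j-s|\leq\ell$ give
\[
 \Big|c^\omega(s)-\int k_\ell(r-s_j)f_r\,\dd r\Big|\leq C\epsilon\Theta,\qquad s\in(s_j,s_{j+1}].
\]
As $n\to\infty$, the sum $\delta\sum_{j<n}k_\ell(r-s_j)$ converges uniformly to $\int_0^Tk_\ell(r-s)\,\dd s$. This limit takes values in $[0,1]$, equals $1$ on $[\ell,T]$, and vanishes outside $[0,T+\ell]$. By \eqref{eq:present}, the integral of $|f_r|$ over $[0,\ell]\cup[T,T+\ell]$ is at most $C\ell M$. For large $n$, the two integrated costs thus differ by at most $C\epsilon\Theta$.
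\end{proof}

\begin{remark}
If $\mathds A$ is a single point, $m^\omega$ is the McKean--Vlasov flow started from $\cE_{t_0}$. This covers every Lipschitz feedback of the state and the measure, provided $b,\sigma,f$ are also Lipschitz in $a$. The same feedback then produces nearly the same flow and cost in both models, however large its Lipschitz constant.
\end{remark}

\section{Finite-Horizon Control and Games}\label{sec:finite}

In this section $t_0=0$, and $C$ may also depend on $\mathfrak m(|\cdot|^p)$.

\subsection{Control}

\begin{boxeddefinition}[One-Agent Control]
The cost of a strategy and the value are
\[
 J_T^{\tE}(a)=\E\Big[\int_0^{t(T)}f(\tau_t,Y_t,\cE_t,a_t)\,\dd\tau_t+G(\cE_{t(T)})\Big],\qquad v_T^{\tE}=\inf_aJ_T^{\tE}(a).
\]
\end{boxeddefinition}

\begin{theorem}\label{thm:finite}
Let Assumptions \textnormal{(A)} and \textnormal{(B)} hold and let $\eta\leq\eta_*$. Then
\begin{equation}\label{eq:values}
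 -C\eta^{\beta}\leq v_T^{\tE}-v_T^{\tL}(\mathfrak m)\leq C\eta^{\kappa/2}.
\end{equation}
The lift of an $\varepsilon$-optimal population control is $(\varepsilon+C\eta^\beta)$-optimal for the agent. Conversely, if a strategy is $\varepsilon$-optimal, the controls $\alpha^\omega$ of Theorem \ref{thm:shadow} are $\varepsilon'(\omega)$-optimal for the population, where $\E\,\varepsilon'\leq\varepsilon+C\eta^\beta$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lift}, the lift $a$ of $\alpha$ satisfies $|J_T^{\tE}(a)-J_T^{\tL}(\mathfrak m,\alpha)|\leq C\eta^{\kappa/2}$. This gives the upper bound. For any strategy, let $\mathcal C=\int_0^Tf_s\,\dd s+G(\mu_T)$ be its realized cost. By Theorem \ref{thm:shadow}, almost surely
\[
 v_T^{\tL}(\mathfrak m)\leq J_T^{\tL}(\mathfrak m,\alpha^\omega)\leq\mathcal C+(1+L)\Xi.
\]
Taking expectations of the outer terms gives the lower bound. The statement about lifts follows. For the converse, take $\varepsilon'=\mathcal C+(1+L)\Xi-v_T^{\tL}(\mathfrak m)$ and use the upper bound in \eqref{eq:values}.
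\end{proof}

\begin{remark}[The exponents]
For $d\geq5$ the upper bound in \eqref{eq:values} is sharp. Take $b=0$, $\sigma=0$, $f=0$, $\mathfrak m$ uniform on the unit cube and $G=\cW_2(\cdot,\mathfrak m)$, so that $v_T^{\tL}(\mathfrak m)=0$. Use the uniform memory and a small constant $h$. The set $S$ of points visited by time $3$ satisfies $\E|S|\leq4/h$. Identity \eqref{eq:key}, applied from time $3$ to the indicator of $S^c$, gives $\E\,\cE_t(S^c)\leq1/4$ for $t\geq3$. With probability at least $1/4$, the measure $\cE_{t(T)}$ therefore puts mass at least $1/2$ on at most $16/h$ points. Hence $v_T^{\tE}\geq ch^{1/d}$ for some $c>0$. We do not expect $\beta$ to be optimal.
\end{remark}

\subsection{Games}

We use the fixed-point formulation of \cite{Kou}: the dynamics see the endogenous measure, while the cost sees a prescribed one. If $b$ and $\sigma$ do not depend on the measure, the population game is a classical Mean Field Game. Unlike in \cite{Kou}, all deviations are allowed, and consistency is asked of the random memory rather than of its mean.

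Let $F(x,\mu,a)$ satisfy Assumption (B). Let $\boldsymbol\nu=(\nu_s)_{s\leq T}$ be a deterministic flow with
\begin{equation}\label{eq:holder}
 \nu_0=\mathfrak m,\qquad\cW_2(\nu_s,\nu_{s'})\leq L'|s-s'|^{1/2}.
\end{equation}
All population flows started from $\mathfrak m$ satisfy \eqref{eq:holder} with a common $L'$.

\begin{boxeddefinition}[Approximate equilibrium]
For $\star\in\{\tL,\tE\}$, consider the problem $J_T^\star$ with running cost $F(x,\nu_s,a)$ and $G=0$. The \emph{defect} of a control or strategy is its optimality gap in this problem plus its consistency error, which is
\[
 \int_0^T\cW_2(m_s,\nu_s)\,\dd s\quad\text{if }\star=\tL,\qquad
 \E\int_0^T\cW_2(\mu_s,\nu_s)\,\dd s\quad\text{if }\star=\tE.
\]
We call $\boldsymbol\nu$ an \emph{$\varepsilon$-equilibrium flow} if some control or strategy has defect at most $\varepsilon$.
\end{boxeddefinition}

\begin{theorem}\label{thm:game}
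Let Assumption \textnormal{(A)} hold, let $F$ satisfy Assumption \textnormal{(B)}, and let $\eta\leq\eta_*$. If $\boldsymbol\nu$ satisfies \eqref{eq:holder} and is an $\varepsilon$-equilibrium flow of either game, then it is an $(\varepsilon+C\eta^\beta)$-equilibrium flow of the other. The constants may also depend on $L'$ and $\mathfrak m$.
\end{theorem}

\begin{proof}
Extend $\boldsymbol\nu$ by $\nu_T$ after time $T$. The costs $f^1=F(x,\nu_s,a)$ and $f^2=f^1+\cW_2(\mu,\nu_s)$ satisfy Assumption (B). In either game, the infimum of the defects is the value for $f^2$ minus the value for $f^1$. By \eqref{eq:values}, the two infima differ by at most $C\eta^\beta$. Increasing $C$ covers the case in which they are not attained.
\end{proof}

\section{Ergodic Control and Games}\label{sec:ergodic}

We now let $\gamma_t\to0$ and $h_t\to0$, so that $\eta\to0$ as $t_0\to\infty$. An example is the uniform memory with $h_t=1/\log(e+t)$.

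\smallskip
\noindent\textbf{Assumption (C).} The cost $f$ does not depend on $s$, and $G=0$. There are constants $\mathfrak c>K\geq0$ and $K_0\geq0$ such that
\[
 2\langle b(x,\mu,a),x\rangle+(p-1)\|\sigma(x,\mu,a)\|^2\leq-\mathfrak c|x|^2+K\mu(|\cdot|^2)+K_0.
\]

\begin{boxeddefinition}[Ergodic values]
Starting from $\mathfrak m$, and with infima over all controls and all strategies, set
\begin{gather*}
 \bar v^{\tL}=\inf_\alpha\limsup_{S\to\infty}\frac1S\int_0^Sc(s)\,\dd s,\qquad
 \bar v^{\tE}=\inf_a\limsup_{t\to\infty}\frac1t\,\E\int_0^tf(Y_r,\cE_r,a_r)\,\dd r,\\
 \bar v^{\tE}_{\mathrm{clock}}=\inf_a\limsup_{t\to\infty}\frac1{\tau_t}\,\E\int_0^tf(Y_r,\cE_r,a_r)\,\dd\tau_r.
\end{gather*}
\end{boxeddefinition}

Let $\mathcal K_R=\{\nu:\nu(|\cdot|^p)\leq R\}$. We consider two conditions, both of which concern only the population.
\begin{enumerate}
\item[(U)] There is $\bar v\in\R$ such that $v_T^{\tL}(\nu)/T\to\bar v$ as $T\to\infty$, uniformly on each $\mathcal K_R$.
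\item[(D)] There are $\mathfrak a>\mathfrak b\geq0$ such that, for all $x,y,\mu,\nu,a$,
\begin{multline*}
 2\langle b(x,\mu,a)-b(y,\nu,a),x-y\rangle+\|\sigma(x,\mu,a)-\sigma(y,\nu,a)\|^2\\
 \leq-\mathfrak a|x-y|^2+\mathfrak b\,\cW_2(\mu,\nu)^2.
\end{multline*}
\end{enumerate}
Condition (D) is the dissipativity of \cite{DJL,Kou}, required here only for constant controls. Ergodic MFC under a condition of this kind is studied in \cite{FR}.

\begin{theorem}\label{thm:ergodic}
Let Assumptions \textnormal{(A)}, \textnormal{(B)} and \textnormal{(C)} hold, and let $\gamma_t\to0$ and $h_t\to0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Under \textnormal{(U)}, $\bar v^{\tE}_{\mathrm{clock}}=\bar v^{\tL}=\bar v$. These two values are unchanged if $\limsup$ is replaced by $\liminf$.
\item Condition \textnormal{(D)} implies \textnormal{(U)}, and under \textnormal{(D)} we also have $\bar v^{\tE}=\bar v^{\tL}$.
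\end{enumerate}
\end{theorem}

\begin{proof}
\step{1}{Uniform moments}
Let $V=|\cdot|^p$. Assumption (C) and Young's inequality give
\[
 \cA V\leq-c_1V+c_2\mu(V)+c_3,\qquad c_1>c_2\geq0.
\]
For $R\geq c_3/(c_1-c_2)$, every population flow therefore preserves $\mathcal K_R$. In particular $|v_T^{\tL}(\nu)|\leq C_0T(1+\nu(V)^{1/p})$. Here and below, $C_0$ denotes constants that do not depend on $T$.

For the agent, $u=\E V(Y_t)$ and $U=\E\,\cE_t(V)$ satisfy
\[
 u'\leq-c_1u+c_2U+c_3+(U-u)/h,\qquad U'=\gamma(u-U).
\]
This system is cooperative, and $(R,R)$ is a supersolution. Hence $\E[H]\leq C_0$ for all $t_0$ and all strategies. The expected running costs are bounded as well.

\step{2}{Proof of \textnormal{(i)}}
By (U) and Step 1, there are numbers $\varepsilon_T\to0$ such that
\[
 \E\big|v_T^{\tL}(\cE_t)/T-\bar v\big|\leq\varepsilon_T
\]
for all $t$ and all strategies. Fix $T\geq1$ and define $t_k$ by $\tau_{t_k}=kT$. Theorem \ref{thm:shadow}, applied from $t_k$, shows that every strategy satisfies
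\[
 \E\int_{t_k}^{t_{k+1}}f\,\dd\tau\geq\E\,v_T^{\tL}(\cE_{t_k})-o(1)\geq T(\bar v-\varepsilon_T)-o(1),\qquad k\to\infty.
\]
Conversely, on $[t_k,t_{k+1})$ let the agent use the lift of a control that is $1$-optimal from $\cE_{t_k}$. Lemma \ref{lem:countable} makes this choice measurable. By Theorem \ref{thm:lift}, the same integral is then at most $T(\bar v+\varepsilon_T)+1+o(1)$. We average over $k$ and let $T\to\infty$. This proves the assertions for the agent.

For the population, the cost on $[kT,(k+1)T]$ is at least $v_T^{\tL}(m_{kT})$, because the earlier history can be simulated from $X_{kT}$ and a private variable. Concatenating controls makes this cost at most $v_T^{\tL}(m_{kT})+1$. All the laws $m_{kT}$ lie in one set $\mathcal K_R$, so (U) gives the same conclusion.

\step{3}{\textnormal{(D)} implies \textnormal{(U)}}
Let $\lambda=(\mathfrak a-\mathfrak b)/2$. Two solutions of \eqref{eq:mkv} with the same control process and the same noise satisfy
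\begin{equation}\label{eq:contraction}
 \E|X_s-X_s'|^2\leq e^{-2\lambda s}\,\E|X_0-X_0'|^2.
\end{equation}
Using $\zeta$ to couple the initial conditions, we get $|v_T^{\tL}(\nu)-v_T^{\tL}(\nu')|\leq C_0\cW_2(\nu,\nu')$. For large $R$, concatenation shows that $T\mapsto\sup_{\mathcal K_R}v_T^{\tL}$ is subadditive. It is $O(T)$, so its ratio to $T$ converges. The Lipschitz bound then gives (U).

\step{4}{Averages in real time}
The weight $\gamma h$ is nonincreasing and has infinite integral. After an integration by parts, a clock average becomes a weighted mean of ordinary time averages, in which bounded times carry vanishing weight. Hence $\bar v^{\tE}\geq\bar v^{\tE}_{\mathrm{clock}}=\bar v$.

For the reverse inequality we randomize the phase of the windows, since an ordinary time average may see only a short piece of the clock. Fix $T\geq1$. By Lemma \ref{lem:countable}, choose $\alpha$ piecewise constant in time and $1$-optimal from $\delta_0$. We may assume that $\alpha$ ignores $X_0$. Let $c^\nu$ be its cost rate from $\nu$, with the state stopped at $T+1$ as in Section \ref{sec:lift}. The function $c^{\delta_0}$ is bounded and piecewise continuous, and \eqref{eq:contraction} gives
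\begin{equation}\label{eq:forget}
 c^\nu(s)\leq c^{\delta_0}(s)+2Le^{-\lambda(s\wedge T)}\cW_2(\nu,\delta_0).
\end{equation}

The agent draws $\vartheta$ uniformly in $[0,T]$ and uses a constant control until clock time $\vartheta$. She then lifts $\alpha$ afresh on each clock interval $[\vartheta+kT,\vartheta+(k+1)T)$. At any large time $t$, her phase $s=(\tau_t-\vartheta)\bmod T$ is uniform on $[0,T)$. Condition on the value $s>0$ of the phase and let $t\to\infty$. The parameter $\eta$ of the current window tends to zero. By \eqref{eq:depth}, $D_t\to s$ in probability, and the law of $D_t$ does not depend on the trajectory before the window. Now \eqref{eq:pointwise}, \eqref{eq:forget}, Step 1 and dominated convergence in $s$ give
\[
 \limsup_{t\to\infty}\E f(Y_t,\cE_t,a_t)\leq\frac1T\int_0^T\big(c^{\delta_0}(s)+C_0e^{-\lambda s}\big)\dd s\leq\frac{v_T^{\tL}(\delta_0)+1+C_0/\lambda}T.
\]
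Letting $T\to\infty$ yields $\bar v^{\tE}\leq\bar v$.
\end{proof}

For the ergodic games, let $F$ be as in Section \ref{sec:finite}, and take the agent's averages on the clock. We call $\mu^*\in\sP_2$ an \emph{equilibrium measure} if, for every $\varepsilon>0$, some control or strategy has the following two properties. It is $\varepsilon$-optimal for the ergodic problem with cost $F(x,\mu^*,a)$, and the upper long-run average of the expected $\cW_2$-distance from its flow or memory to $\mu^*$ is at most $\varepsilon$.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:ergodic} and condition \textnormal{(D)}, the population game and the one-agent game have the same equilibrium measures.
\end{corollary}

\begin{proof}
Condition (U) holds for both $f^1=F(x,\mu^*,a)$ and $f^2=f^1+\cW_2(\mu,\mu^*)$. In either game, if $\mu^*$ is an equilibrium measure, these two costs have the same ergodic value. The converse holds because no lower long-run average of $f^1$ is below its value. By Theorem \ref{thm:ergodic}(i), this criterion is the same in both games.
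\end{proof}

We end by checking that relocation cannot be omitted. Gains from cycling against one's own empirical frequencies also occur, for a different criterion, in \cite{AKL}.

\begin{example}\label{ex:failure}
Identify $\R^2$ with $\mathbb C$. Let $\mathds A$ be the closed unit disc and $\chi$ the projection onto it. Take
\[
 b=a-x,\qquad\sigma=0,\qquad\mathfrak m=\delta_0,\qquad f(x,\mu)=-\operatorname{Im}\big(\chi(x)\,\overline{\mu(\chi)}\big).
\]
Assumptions (A), (B), (C) and condition (D) hold. Since $\int f(x,\mu)\,\mu(\dd x)=0$ for every $\mu$, every population control has cost zero. Now suppress the relocations, and let $\gamma_t\to0$ and $w_t\to\infty$. The control $a_t=e^{\mathrm i\log w_t}$ gives $Y_t=a_t+o(1)$. By \eqref{eq:memory}, $\cE_t(\chi)=a_t/(1+\mathrm i)+o(1)$. The running cost tends to $-1/2$, so the two ergodic values differ.
\end{example}

\begin{center}
\textsc{Conclusion}
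\end{center}

For Lipschitz data, an agent who is frequently returned to her own past can do what a controlled population can do, and no more, up to an algebraic error. The correspondence covers transient flows and arbitrary strategies. It becomes exact for the ergodic problems of Section \ref{sec:ergodic}. We leave open the best exponent in Theorem \ref{thm:shadow} and the case of populations with common noise.

\appendix

\section{Proofs of the Auxiliary Lemmas}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gronwall}}]
Let $z=(1-\Lambda h)U+\gamma hu$, so that $U\leq2z$. Since $(\gamma h)'\leq0$,
\begin{equation}\label{eq:z}
 z'\leq\Lambda|h'|U+\Lambda\gamma h(2U+g)\leq\big(2\Lambda|h'|+4\Lambda\gamma h\big)z+\Lambda g\gamma h.
\end{equation}
The coefficient of $z$ has integral at most $1+4\Lambda S$. Gr\"onwall's inequality gives the bound on $U$. Next, $\Lambda h\leq1/2$ implies $u'\leq(3U+g-u)/(2h)$. Since $\gamma h\leq1$, we have $\int_{t_0}^th_r^{-1}\dd r\geq s/h_*$. The bound on $u$ follows.
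\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:moments}}]
For $V=|\cdot|^p$, Assumption (A) gives $\cA V\leq\Lambda(V+\mu(V)+1)$ with some $\Lambda$. Lemma \ref{lem:gronwall}, applied to $\E V(Y_t)$ and $\E\,\cE_t(V)$, bounds the first term. For the second, let
\[
 Z_t=1+(1-\Lambda h_t)\cE_t(V)+\gamma_th_tV(Y_t).
\]
By the computation in \eqref{eq:z}, the drift of $Z$ is at most $(2\Lambda|h'|+4\Lambda\gamma h)Z$. Thus $Z_t\exp\big(-\int_{t_0}^t(2\Lambda|h'|+4\Lambda\gamma h)\big)$ is a nonnegative supermartingale, and its initial value is at most $H$. The maximal inequality gives
\[
 \mathbb P\Big(\sup_{s\leq T+1}\mu_s(V)>R\Big)\leq C\,\E[H]/R.
\]
Since $\mu_s(|\cdot|^4)\leq\mu_s(V)^{4/p}$ and $p>4$, integrating this tail completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sampling}}]
We follow \cite[Section 3]{FG}. By scaling, take $R=1$. Let $O_0=(-1,1]^d$ and $O_n=2^nO_0\setminus2^{n-1}O_0$ for $n\geq1$. By \cite[Lemmas 5 and 6]{FG}, there are fixed partitions $\mathcal O_{n,l}$ of $O_n$ into at most $2^{dl}$ Borel sets such that
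\[
 \cW_2(\lambda,\bar\lambda)^2\leq C\sum_{n,l\geq0}4^{n-l}\sum_{O\in\mathcal O_{n,l}}|\lambda(O)-\bar\lambda(O)|.
\]
Both $\bar\lambda(O_n)$ and $\tilde\lambda(O_n)$ are at most $C2^{-pn}$. By the variance bound and Cauchy--Schwarz, the inner sum has mean at most
\[
 C\min\big\{2^{-pn},\,2^{dl/2}(q2^{-pn})^{1/2}\big\}.
\]
Multiplying by $4^{-l}$ and summing over $l$ gives at most $Cq^\kappa2^{-pn(1-\kappa)}$. For $d\leq4$, this follows from $\min\{x,y\}\leq x^{1-2\kappa}y^{2\kappa}$ and $d\kappa<2$. For $d\geq5$, split the sum where the two terms of the minimum are equal. Finally, the sum over $n$ converges because $p(1-\kappa)>2$.
\end{proof}

\begin{lemma}\label{lem:countable}
There are population controls $\alpha^1,\alpha^2,\dots$, each piecewise constant in time, such that $v_T^{\tL}(\nu)=\inf_jJ_T^{\tL}(\nu,\alpha^j)$ for every $\nu\in\sP_2$. The maps $\nu\mapsto J_T^{\tL}(\nu,\alpha^j)$ are Borel. In particular, the first index $j$ for which $\alpha^j$ is $1$-optimal from $\nu$ is a Borel function of $\nu$.
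\end{lemma}

\begin{proof}
On positive times, the predictable $\sigma$-field of the canonical space of $(X_0,\zeta,B)$ is generated by countably many rectangles $(s,s']\times\Gamma$. Consider the controls that are determined by finitely many of these rectangles and take values in a fixed countable dense subset of $\mathds A$. They form a countable family. For each $\nu$, this family is dense for convergence in $\dd s\otimes\mathbb P$-measure on $[0,T]$.

Suppose that $\alpha^{j_n}\to\alpha$ in measure, and let $X$ be the state of $\alpha$. By dominated convergence,
\[
 \E\int_0^T|b(X_s,m_s,\alpha_s^{j_n})-b(X_s,m_s,\alpha_s)|^2\,\dd s\longrightarrow0,
\]
and the same holds for $\sigma$ and $f$. Gr\"onwall's inequality then shows that the costs converge. Finally, $J_T^{\tL}(\cdot,\alpha^j)$ is the pointwise limit of the costs of Euler schemes, which are Borel functions of $\nu$.
\end{proof}

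\end{document}
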